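\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathscr{R}_T(\cA,I_d)}

\title{Shifting the Iterate: A Short Proof of the Black-box\\
Online-to-Nonconvex Conversion with Static Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online-to-nonconvex conversions turn regret bounds into convergence rates for
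stochastic nonconvex optimization. \citet{hu2026} showed that static regret is
enough when the online learner chooses a preconditioner for a moving average of
past gradients. We give a short proof of their main theorem, with the same
algorithm, parameters, and assumptions, and with smaller constants. We shift the
iterate by a multiple of the \emph{unpreconditioned} moving average. The shifted
point takes stochastic gradient steps with one extra term, and the expected
inner product of that term with the gradient is exactly the scaled regret of the
round. One descent inequality and the convexity of the squared norm then give
the theorem. The core of the original proof, an estimate of how well the moving
average tracks the gradient, is no longer needed.
\end{abstract}

\section{Introduction}
Most optimizers used in deep learning combine momentum with a preconditioner
that is learned during the run. Their design owes much to online convex
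optimization (OCO), although the objectives they minimize are not convex. To
close this gap, \citet{chen2024} asked for a black-box reduction from stochastic
nonconvex optimization to regret minimization.

\citet{hu2026} gave a reduction that uses only static regret. It keeps a moving
average $m_t$ of stochastic gradients $s_t$, with weight $a$, and takes the step
$-\eta U_tm_t$, where the matrix $U_t$ comes from an arbitrary online learner
$\cA$. For a $\beta$-smooth objective with initial gap $M$ and noise variance
$\sigma^2$, their main result (Theorem~6.1 there) is
\begin{equation}\label{eq:target}
\frac1T\sum_{t=1}^T\EE[\|\nabla f(x_t)\|^2]
\le\frac{101\sigma\sqrt{M\beta}}{\sqrt T}
+\frac{8192}{5951}\frac{\sqrt{M\beta}\,\Reg}{T}
+\frac{97M\beta}{T},
\end{equation}
where $\Reg$ is the signed expected regret against the identity matrix.

Their proof applies smoothness along the iterates $x_t$. This controls the
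correlations $\inner{\nabla f(x_t)}{m_t}$, and most of the work goes into
passing from these to $\|\nabla f(x_t)\|^2$. To do so, they show that $m_t$
follows the moving gradient, and they solve two coupled inequalities for the
tracking error and the gradient norms. The argument takes five lemmas. This
suggests the following question:
\begin{center}
\emph{Can the static-regret guarantee be proved without showing\\ that the
moving average tracks the gradient?}
\end{center}
We show that it can. Put $z_t=x_t-(\eta/a)m_t$. The two updates of the algorithm
combine into
\begin{equation}\label{eq:idea}
z_{t+1}=z_t-\eta s_t+\eta(I_d-U_t)m_t .
\end{equation}
Thus $z_t$ takes a stochastic gradient step plus a perturbation. In the descent
inequality at $z_t$, the gradient step produces $\|\nabla f(x_t)\|^2$ directly,
and the perturbation produces the regret. The remaining terms involve only the
\emph{size} of $m_t$, which is controlled because $m_t$ is an average. The
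outcome is
\[
\frac78\cdot\frac1T\sum_{t=1}^T\EE[\|\nabla f(x_t)\|^2]
\le 65\max\Big\{\frac{\sigma\sqrt{M\beta}}{\sqrt T},\frac{M\beta}{T}\Big\}
+\frac{\sqrt{M\beta}\,\Reg}{T},
\]
which implies \eqref{eq:target} whatever the sign of the regret.

Shifted iterates are a classical tool for momentum methods. Our contribution is
the observation that if the shift is the one suited to the \emph{comparator},
then the first-order effect of the learner is its static regret, however
erratically the matrices $U_t$ change.

\section{Related Work}
We draw on three lines of research: online-to-nonconvex conversion, tracking
analyses of momentum, and shifted iterates.

\paragraph{Online-to-nonconvex conversion.}
\citet{zhuang2019} learn stepsizes online for smooth nonconvex problems, and
\citet{gao2025} learn matrix stepsizes for gradient methods. The conversion of
\citet{cutkosky2023} lets the learner choose the displacement and uses shifting
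regret, while \citet{ahn2025} use discounted regret. Recent conversions treat
composite and constrained problems \citep{li2026,buzaglo2026}. The algorithm and
guarantee studied here are due to \citet{hu2026}, whose proof is the only one of
\eqref{eq:target} that we know. Their lower bounds and their nonsmooth extension
are separate results, which we do not revisit.

\paragraph{Tracking analyses of momentum.}
A common approach views momentum as an estimator of the gradient and bounds its
error through a recursion that balances noise against drift
\citep{cutkosky2020,fatkhullin2023}. The proof of \citet{hu2026} belongs to this
family. Our proof does not use this error.

\paragraph{Shifted iterates.}
\citet{ghadimi2015} used the fact that a suitable shift of the heavy-ball
iterate takes plain gradient steps. \citet{yang2016} applied the descent
inequality to this sequence for stochastic nonconvex problems with bounded
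gradients, and \citet{yu2019} and \citet{liu2020} gave analyses that need only
bounded variance. When $U_t=I_d$ for all $t$, our proof, including its bound on
the size of the momentum, is a version of their argument. For Adam-type methods,
\citet{chen2019} and \citet{zhou2018} shift along the preconditioned step. They
must then control the changes of the preconditioner between rounds; see
\citet[Theorem~3.1]{chen2019}. A black-box learner offers no such control, which
is why we leave the preconditioner out of the shift (Remark~\ref{rem:shift}).

\section{Notations and Paper Structure}
We write $\inner{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product
and norm on $\RR^d$, $\|\cdot\|_{\mathrm{op}}$ for the operator norm, and $I_d$
for the identity matrix. Sections~\ref{sec:setup} and~\ref{sec:alg} recall the
setting and the algorithm. Section~\ref{sec:thm} states the guarantee and
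outlines its proof, and Section~\ref{sec:discussion} compares the two proofs.
Appendix~\ref{app:tools} records the descent inequality, and
Appendix~\ref{app:proof} contains the complete argument.

\section{Problem Setup}\label{sec:setup}
We seek an approximate stationary point of a differentiable function
$f:\RR^d\to\RR$, starting from a given point $x_1$. In each round
$t=1,\ldots,T$, an oracle returns a stochastic gradient $s_t$ at the current
point $x_t$. Let $\cH_t$ be the $\sigma$-algebra of everything that happens
before $s_t$ is drawn, and write $\EE_t[\,\cdot\,]=\EE[\,\cdot\mid\cH_t]$. The
assumptions are those of \citet{hu2026}.

\begin{assumption}\label{ass:f}
There are $\beta,M>0$ such that $\|\nabla f(x)-\nabla f(y)\|\le\beta\|x-y\|$ for
all $x,y\in\RR^d$, and $f(x_1)-\inf f\le M$.
\end{assumption}

\begin{assumption}\label{ass:oracle}
There is $\sigma\ge0$ such that $\EE_t[s_t]=\nabla f(x_t)$ and
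$\EE_t[\|s_t-\nabla f(x_t)\|^2]\le\sigma^2$ for every $t$.
\end{assumption}

The online learner $\cA$ may be randomized. In round $t$ it picks a matrix $U_t$
from a set $\cU_t$ and is then shown a linear loss $L_t$. Each $\cU_t$ is a
compact convex set of symmetric matrices with $\|U\|_{\mathrm{op}}\le1$. Only
the norm bound matters below, and $\cU_t$ need not contain $I_d$. The expected
static regret against the identity is
\[
\Reg=\EE\Big[\sum_{t=1}^T\big(L_t(U_t)-L_t(I_d)\big)\Big],
\]
and it can have either sign.

\section{Algorithm}\label{sec:alg}
Algorithm~\ref{alg:main} restates the conversion with its original parameters.

\begin{algorithm}[ht]
\caption{The conversion of \citet{hu2026}}\label{alg:main}
\begin{algorithmic}[1]
\Require Learner $\cA$, horizon $T$, starting point $x_1$, constants
$M,\beta,\sigma$.
\State Let $G=\sqrt{M\beta}$, $B=\max\{G,\sigma\sqrt T\}$, $a=G/B$,
$\eta=a/(64\beta)$, and $m_1=0$.
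\For{$t=1,\ldots,T$}
\State Receive $U_t\in\cU_t$ from $\cA$, and then query the oracle at $x_t$ to
get $s_t$.
\State Send $\cA$ the loss $L_t(U)=-\inner{s_t}{Um_t}/G$.
\State Let $x_{t+1}=x_t-\eta U_tm_t$ and $m_{t+1}=(1-a)m_t+as_t$.
\EndFor
\State Return $x_1,\ldots,x_T$.
\end{algorithmic}
\end{algorithm}

Since the learner moves before the oracle is queried, $x_t$, $m_t$, and $U_t$
are $\cH_t$-measurable. The parameters satisfy
\begin{equation}\label{eq:params}
0<a\le1,\qquad \beta\eta=\frac a{64},\qquad \frac M\eta=64GB,\qquad
a\sigma^2T\le aB^2=GB .
\end{equation}

\section{Theoretical Guarantee}\label{sec:thm}
We prove the guarantee of \citet{hu2026} in the following slightly sharper form.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:f} and~\ref{ass:oracle}, for every learner $\cA$,
every $T\ge1$, and every $c\ge8/7$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
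\frac1T\sum_{t=1}^T\EE[\|\nabla f(x_t)\|^2]
\le c\left(65\max\Big\{\frac{\sigma\sqrt{M\beta}}{\sqrt T},\frac{M\beta}{T}\Big\}
+\frac{\sqrt{M\beta}\,\Reg}{T}\right).
\end{equation}
In particular, \eqref{eq:target} holds, even with both $101$ and $97$ replaced
by $90$.
\end{theorem}

We keep $c$ free because the regret is signed: to recover \eqref{eq:target} for
learners with negative regret, we match its coefficient $8192/5951$ exactly. A
learner with $O(\sqrt T)$ regret gives the $O(T^{-1/2})$ rate of stochastic
gradient descent \citep{ghadimi2013}.

\begin{remark}\label{rem:shift}
It may seem more natural to shift along the direction actually taken, that is, to
use $\tilde z_t=x_t-(\eta/a)U_tm_t$. This gives
\[
\tilde z_{t+1}=\tilde z_t-\eta U_ts_t-\frac\eta a(U_{t+1}-U_t)m_{t+1}.
\]
The last term carries a factor $1/a$, and a regret bound does not make
$U_{t+1}-U_t$ small. The comparator $I_d$ never moves, so no such term appears
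in \eqref{eq:idea}.
\end{remark}

\paragraph{Proof sketch of Theorem~\ref{thm:main}.}
Let $S=\sum_t\EE[\|\nabla f(x_t)\|^2]$, and apply the descent inequality along
\eqref{eq:idea}. If the linear terms are evaluated with $\nabla f(x_t)$ in place
of $\nabla f(z_t)$, their expected sum is exactly $-\eta(S-G\Reg)$. Since $m_t$
is an average of stochastic gradients, this replacement and the quadratic terms
together cost at most $\eta(S/8+GB)$. The objective can fall by at most
$M=64\eta GB$. Hence $\frac78S\le65GB+G\Reg$. Appendix~\ref{app:proof} gives the
details.

\section{Discussion}\label{sec:discussion}
The proof in \citet[Appendix~B]{hu2026} uses a bound on the initial gradient, a
weighted Young inequality, a recursion for the tracking error, a descent
estimate for the learner's loss, and an estimate of the comparator's loss in
terms of the tracking error. Four of these five lemmas serve to compare $m_t$
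with $\nabla f(x_t)$. Moving the descent estimate from $x_t$ to $z_t$ removes
the need for that comparison, and for the coupled inequalities it leads to. What
we use in its place is Lemma~\ref{lem:average}, a fact about moving averages
whose proof involves neither smoothness, nor the stepsize, nor the learner.
Gradients at consecutive iterates are never compared.

The proof also explains why static regret is the right notion here. With the
comparator in place of $U_t$, the shifted point would take plain stochastic
gradient steps. To first order, the regret measures the descent that is lost by
playing $U_t$ instead.

\appendix
\section{Mathematical Tools}\label{app:tools}
We need only the textbook descent inequality \citep[Lemma~1.2.3]{nesterov2004}.

\begin{lemma}\label{lem:descent}
If $\nabla f$ is $\beta$-Lipschitz, then
$f(z+h)\le f(z)+\inner{\nabla f(z)}{h}+\frac\beta2\|h\|^2$ for all $z,h$.
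\end{lemma}
\begin{proof}
We have
$f(z+h)-f(z)-\inner{\nabla f(z)}{h}
=\int_0^1\inner{\nabla f(z+rh)-\nabla f(z)}{h}\,dr$,
and the integrand is at most $\beta r\|h\|^2$.
\end{proof}

\section{Proofs in Section~\ref{sec:thm}}\label{app:proof}
Write
\[
g_t=\nabla f(x_t),\qquad \xi_t=s_t-g_t,\qquad S=\sum_{t=1}^T\EE[\|g_t\|^2],
\]
so that $\EE_t[\xi_t]=0$ and $\EE_t[\|\xi_t\|^2]\le\sigma^2$. All expectations
below are finite. Indeed, $\nabla f$ grows at most linearly, so $x_t$, $m_t$,
$g_t$, and $s_t$ are square integrable by induction on $t$, and $|f|$ grows at
most quadratically.

\begin{lemma}\label{lem:average}
$\sum_{t=1}^T\EE[\|m_t\|^2]\le S+a\sigma^2T$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:average}]
Since $m_{t+1}=(1-a)m_t+ag_t+a\xi_t$ and $\|\cdot\|^2$ is convex,
\[
\EE_t[\|m_{t+1}\|^2]\le\|(1-a)m_t+ag_t\|^2+a^2\sigma^2
\le(1-a)\|m_t\|^2+a\|g_t\|^2+a^2\sigma^2 .
\]
Taking expectations and summing, with $m_1=0$, gives
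$\EE[\|m_{T+1}\|^2]+a\sum_{t=1}^T\EE[\|m_t\|^2]\le aS+a^2\sigma^2T$.
Drop the first term and divide by $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: shift.} Define the $\cH_t$-measurable vectors
\[
z_t=x_t-\frac\eta a\,m_t,\qquad v_t=g_t-(I_d-U_t)m_t .
\]
Then $z_1=x_1$, and
$z_{t+1}-z_t=-\eta U_tm_t-\eta(s_t-m_t)=-\eta(v_t+\xi_t)$. The scaled regret of
round $t$ is $G(L_t(U_t)-L_t(I_d))=\inner{s_t}{g_t-v_t}$, whose conditional mean
is $\|g_t\|^2-\inner{g_t}{v_t}$. Therefore
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\EE[\inner{g_t}{v_t}]=S-G\,\Reg .
\end{equation}

\textbf{Step 2: descend.} By \eqref{eq:params}, we have $\beta\eta/2=a/128$ and
$\|\nabla f(z_t)-g_t\|\le\beta\|z_t-x_t\|=\|m_t\|/64$. Hence
Lemma~\ref{lem:descent} gives
\begin{align}
\frac{\EE_t[f(z_{t+1})]-f(z_t)}{\eta}
&\le-\inner{\nabla f(z_t)}{v_t}+\frac{a}{128}\big(\|v_t\|^2+\sigma^2\big)
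\notag\\
&\le-\inner{g_t}{v_t}+\frac{2\|m_t\|\|v_t\|+\|v_t\|^2+a\sigma^2}{128}
\notag\\
&\le-\inner{g_t}{v_t}+\frac{4\|g_t\|^2+12\|m_t\|^2+a\sigma^2}{128}.
\label{eq:step}
\end{align}
The second line uses $a\le1$. The third uses $\|v_t\|\le\|g_t\|+2\|m_t\|$, which
yields
\[
2\|m_t\|\|v_t\|+\|v_t\|^2\le(\|m_t\|+\|v_t\|)^2\le(\|g_t\|+3\|m_t\|)^2
\le4\|g_t\|^2+12\|m_t\|^2 .
\]

\textbf{Step 3: sum.} Take expectations in \eqref{eq:step} and sum over $t$. The
left side telescopes to $(\EE[f(z_{T+1})]-f(x_1))/\eta\ge-M/\eta$. By
\eqref{eq:regret}, Lemma~\ref{lem:average}, and \eqref{eq:params},
\[
S-G\,\Reg\le\frac M\eta+\frac{16S+13a\sigma^2T}{128}\le65GB+\frac S8 .
\]
Since $S\ge0$, every $c\ge8/7$ satisfies $S/c\le\frac78S\le65GB+G\,\Reg$.
Multiplying by $c/T$ proves \eqref{eq:main}. Finally, $c=8192/5951$ is larger
than $8/7$ and satisfies $65c<90$. With this choice, bounding the maximum in
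\eqref{eq:main} by the sum gives \eqref{eq:target}, with $90$ in place of $101$
and $97$.
\end{proof}

\end{document}
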